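\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\Y}{\mathbb{Y}}

\title{A short proof of the eigenspace dimension formulas for a preconditioned divergence-free spectral method\\ in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Qin, Sheng and Yang on their divergence-free spectral method for the constant-coefficient curl-curl problem. For polynomial order $N\geq 3$, and whenever the preconditioner is invertible, the eigenspace of the preconditioned matrix for the eigenvalue $1$ has dimension $(N-3)^2$ on the square and $2(N-3)^3$ for the interior modes on the cube. The preconditioner replaces a one-dimensional stiffness matrix $S$ by the inverse mass matrix $M^{-1}$. One integration by parts shows that the quadratic form of $S-M^{-1}$ is a squared distance, and both formulas then follow from positivity, with no matrix entry computed. The original argument constructs the stated number of eigenvectors, and the present one also shows that there are no more. As a complement, we prove that the algebraic multiplicity is given by the same formulas except for finitely many negative values of the zeroth-order coefficient, and we exhibit such an exception.
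\end{abstract}

\noindent{\small\textbf{Key words.} Curl-curl problem, spectral-Galerkin method, preconditioning, Gram matrix, Kronecker product}

\smallskip
\noindent{\small\textbf{AMS subject classifications.} 65N35, 65F08, 15A18}

\section{Introduction}
Implicit time stepping for the magnetic field in electromagnetics and magnetohydrodynamics leads to the curl-curl problem
\begin{equation}\label{eq:pde}
\nabla\times\nabla\times\bs u+\kappa\,\bs u=\bs f,\quad \nabla\cdot\bs u=0\;\;\text{in }\Omega,\qquad
\bs n\cdot\bs u=0,\quad \bs n\times(\nabla\times\bs u)=0\;\;\text{on }\partial\Omega .
\end{equation}
Throughout, $\kappa$ is a real constant of either sign, $\Lambda=(-1,1)$, and $\Omega=\Lambda^d$ with $d=2,3$. Qin, Sheng and Yang \cite{QSY} discretized \eqref{eq:pde} with a divergence-free polynomial basis of order $N$. Their Galerkin matrix $A$ is built from Kronecker products of the identity, a mass matrix $M$ and a dense stiffness matrix $S$. Replacing $S$ by $M^{-1}$ gives a preconditioner $\tilde A$ that can be inverted by matrix diagonalisation \cite{LRT,Shen}. The resulting solver was later applied to magnetohydrodynamics in \cite{QLY}.

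The main theorem of \cite{QSY} (Theorems 2.8 and 3.3 of the arXiv version, to which we refer throughout) states that the invariant subspace of $\tilde A^{-1}A$ for the eigenvalue $1$ has dimension $(N-3)^2$ for $d=2$ and $2(N-3)^3$ for the interior modes for $d=3$. As in the proofs given there, this subspace is understood as the eigenspace
\begin{equation}\label{eq:eigenspace}
\ker(\tilde A^{-1}A-I)=\ker(A-\tilde A).
\end{equation}
The argument in \cite{QSY} has three stages. Firstly, the entries of $M$ and $S$ are found in closed form. Secondly, the product $MS$ is evaluated from Legendre identities, in an appendix that treats three ranges of the row index. Finally, the zero pattern of $MS-I$ is used to construct the stated number of eigenvectors. This gives a lower bound for the dimension; the matching upper bound is asserted but not argued. We are not aware of another proof.

Comparing a discrete fourth-order operator with the square of a second-order one is an old idea. Low-rank boundary corrections of this kind underlie the finite difference biharmonic solvers of Buzbee and Dorr \cite{BD} and Bj{\o}rstad \cite{Bjorstad}, and Bj{\o}rstad and Tj{\o}stheim \cite{BT} used low-rank corrections in the Legendre--Galerkin setting. Subspaces on which even derivatives vanish at the boundary, like the one in Lemma \ref{lm:R} below, also occur in fast diagonalisation methods for splines \cite{MTT}. Our tools are classical too: a Schur complement of a Gram matrix is the Gram matrix of projection residuals, and a sum of positive semidefinite matrices annihilates a vector only if each summand does (cf.\ \cite[Chapter 7]{HJ}).

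The contribution of this paper is a proof in which these two facts replace the computations above. The theorem, the preconditioner and the reduction \eqref{eq:eigenspace} are due to \cite{QSY}. We observe that $S-M^{-1}$ measures the distance from $v''$ to the polynomials of degree at most $N$ that vanish at $\pm1$. Its sign and its kernel can be read off from this, and the sign then determines the kernel of $A-\tilde A$, so that the lower and upper bounds are obtained together. No lemma of \cite{QSY} is used, and the separate error analysis of that paper is not considered here.

Section \ref{sec:2d} contains the one-dimensional lemma and the two-dimensional theorem, and Section \ref{sec:3d} treats three dimensions. Section \ref{sec:ex}, which is not needed for these proofs, discusses the algebraic multiplicity and gives an example. Section \ref{sec:end} offers some final comments.

\section{The invariant subspace for the 2D curl-curl problem}\label{sec:2d}
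We begin with the one-dimensional matrices, which are common to both dimensions.

\subsection{The mass and stiffness matrices}
Let $N\geq3$. Denote by $\mathcal P_k$ the real polynomials of degree at most $k$, and set
\[
\Y_k=\{v\in\mathcal P_k:\ v(\pm1)=0\},\qquad \dim\Y_k=k-1\quad(k\geq1).
\]
Let $\phi_m$ be the Legendre polynomial of degree $m$, normalized in $L^2(\Lambda)$, and let $\psi_{m+1}(\xi)=\int_{-1}^{\xi}\phi_m$ for $m\geq1$. The entries of $\bs\psi=(\psi_2,\dots,\psi_N)\T$ are the scaled generalised Jacobi polynomials of \cite{QSY} (see also \cite{Shen}). They vanish at $\pm1$ and have orthonormal derivatives, so they form a basis of $\Y_N$. For column vectors of functions, write $\langle\bs p,\bs q\rangle=\int_\Lambda\bs p\,\bs q\T\,{\rm d}\xi$. The matrices of the method are
\begin{equation}\label{eq:MIS}
M=\langle\bs\psi,\bs\psi\rangle,\qquad I=\langle\bs\psi',\bs\psi'\rangle,\qquad S=\langle\bs\psi'',\bs\psi''\rangle,
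\end{equation}
and $M$ is positive definite. We use $I$ for the identity matrix of any size.

\begin{lm}\label{lm:R}
The symmetric matrix $R:=S-M^{-1}$ is positive semidefinite. Its kernel is
\[
K=\big\{\bs c\in\mathbb R^{N-1}:\ v=\bs c\T\bs\psi\ \text{satisfies}\ v''(\pm1)=0\big\},
\]
and $\dim K=N-3$.
\end{lm}

\begin{proof}
Put $\bs\rho=\bs\psi''+M^{-1}\bs\psi$. Integration by parts gives $\langle\bs\psi'',\bs\psi\rangle=-I$, whence
\[
\langle\bs\rho,\bs\psi\rangle=0,\qquad
\langle\bs\rho,\bs\rho\rangle=\langle\bs\rho,\bs\psi''\rangle=S-M^{-1}.
\]
For $v=\bs c\T\bs\psi$, the function $\bs c\T\bs\rho$ is thus orthogonal to $\Y_N$, and it differs from $v''$ by an element of $\Y_N$. Therefore
\begin{equation}\label{eq:dist}
\bs c\T R\,\bs c=\|\bs c\T\bs\rho\|_{L^2(\Lambda)}^2=\operatorname{dist}_{L^2(\Lambda)}(v'',\Y_N)^2 .
\end{equation}
So $R$ is positive semidefinite, and $R\bs c=0$ if and only if $v''\in\Y_N$. The map $v\mapsto v''$ from $\Y_N$ to $\mathcal P_{N-2}$ is injective, hence bijective, as both spaces have dimension $N-1$. It identifies $\ker R$ with $\mathcal P_{N-2}\cap\Y_N=\Y_{N-2}$, which has dimension $N-3$.
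\end{proof}

To pass to $d$ dimensions, for a matrix $X$ of order $N-1$ let $X_j$ be the Kronecker product of $d$ factors with $X$ in the $j$-th place from the right and $I$ elsewhere. For instance, $M_1S_2=S\otimes M$ when $d=2$. If $i\neq j$, then $M_iR_j$ is a Kronecker product of symmetric positive semidefinite matrices, and so is itself symmetric positive semidefinite. Since $M_i$ is invertible,
\begin{equation}\label{eq:pos}
\bs w\T M_iR_j\bs w\geq0,\quad\text{with equality if and only if}\quad R_j\bs w=0\qquad(i\neq j).
\end{equation}
Moreover, all the $R_j$ are diagonal in a tensor product basis of eigenvectors of $R$, and such a basis vector is annihilated by every $R_j$ exactly when each of its factors lies in $K$. Hence
\begin{equation}\label{eq:cap}
\ker R_1\cap\dots\cap\ker R_d=K^{\otimes d},\qquad \dim K^{\otimes d}=(N-3)^d .
\end{equation}

\subsection{The preconditioned system and its eigenspace}
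On the square, the method uses the divergence-free basis
\[
\bs\Phi_{m,n}=\big(\psi_{m+1}(x_1)\phi_n(x_2),\,-\phi_m(x_1)\psi_{n+1}(x_2)\big)\T,\qquad 1\leq m,n\leq N-1 .
\]
The Galerkin matrix of \eqref{eq:pde} and its preconditioner are the matrices of order $(N-1)^2$ given by
\begin{equation}\label{eq:A2}
\begin{aligned}
A&=M\otimes S+S\otimes M+2I\otimes I+\kappa(I\otimes M+M\otimes I),\\
\tilde A&=M\otimes M^{-1}+M^{-1}\otimes M+2I\otimes I+\kappa(I\otimes M+M\otimes I).
\end{aligned}
\end{equation}

\begin{thm}\label{thm:2d}
For $N\geq3$ and $\kappa\in\mathbb R$, the matrices \eqref{eq:A2} satisfy $\ker(A-\tilde A)=K\otimes K$. Thus, whenever $\tilde A$ is invertible,
\[
\dim\ker(\tilde A^{-1}A-I)=(N-3)^2 .
\]
\end{thm}

\begin{proof}
We have $A-\tilde A=M_2R_1+M_1R_2$. By \eqref{eq:pos}, this matrix annihilates $\bs w$ if and only if $R_1\bs w=R_2\bs w=0$. Now apply \eqref{eq:cap} and \eqref{eq:eigenspace}.
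\end{proof}

\section{The invariant subspace for the three-dimensional problem}\label{sec:3d}
The same argument works on the cube once the blocks of $A$ are grouped by the components of the field. The interior modes are, for $1\leq m,n,l\leq N-1$,
\[
\begin{aligned}
\bs\Phi^1_{m,n,l}&=\big(\psi_{m+1}(x_1)\phi_n(x_2)\phi_l(x_3),\;-\phi_m(x_1)\psi_{n+1}(x_2)\phi_l(x_3),\;0\big)\T,\\
\bs\Phi^2_{m,n,l}&=\big(\psi_{m+1}(x_1)\phi_n(x_2)\phi_l(x_3),\;0,\;-\phi_m(x_1)\phi_n(x_2)\psi_{l+1}(x_3)\big)\T .
\end{aligned}
\]
Their Galerkin matrix \cite[Section 3]{QSY}, of order $2(N-1)^3$, is
\begin{equation}\label{eq:A3}
A=\begin{bmatrix}H^{(1)}+H^{(2)}&H^{(1)}\\ H^{(1)}&H^{(1)}+H^{(3)}\end{bmatrix},
\end{equation}
where $H^{(i)}=\sum_{j\neq i}M_iS_j+I+\kappa M_i$, that is,
\[
\begin{aligned}
H^{(1)}&=I\otimes S\otimes M+S\otimes I\otimes M+I\otimes I\otimes I+\kappa\,I\otimes I\otimes M,\\
H^{(2)}&=I\otimes M\otimes S+S\otimes M\otimes I+I\otimes I\otimes I+\kappa\,I\otimes M\otimes I,\\
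H^{(3)}&=M\otimes I\otimes S+M\otimes S\otimes I+I\otimes I\otimes I+\kappa\,M\otimes I\otimes I .
\end{aligned}
\]
The matrices $\tilde H^{(i)}$ and $\tilde A$ are defined by the same formulas with $M^{-1}$ in place of $S$.

\begin{thm}\label{thm:3d}
For $N\geq3$ and $\kappa\in\mathbb R$, the matrix \eqref{eq:A3} and its preconditioner satisfy $\ker(A-\tilde A)=K^{\otimes3}\times K^{\otimes3}$. Thus, whenever $\tilde A$ is invertible,
\[
\dim\ker(\tilde A^{-1}A-I)=2(N-3)^3 .
\]
\end{thm}

\begin{proof}
Since $H^{(i)}-\tilde H^{(i)}=\sum_{j\neq i}M_iR_j$, the kernel contains $K^{\otimes3}\times K^{\otimes3}$. Conversely, let the block vector $\bs z=(\bs a,\bs b)$ lie in the kernel, and put $\bs w_1=\bs a+\bs b$, $\bs w_2=\bs a$, $\bs w_3=\bs b$. By \eqref{eq:A3},
\[
0=\bs z\T(A-\tilde A)\bs z=\sum_{i=1}^3\sum_{j\neq i}\bs w_i\T M_iR_j\bs w_i ,
\]
so \eqref{eq:pos} gives $R_j\bs w_i=0$ for all $i\neq j$. Each $R_j$ therefore annihilates two of the vectors $\bs a+\bs b$, $\bs a$, $\bs b$, and hence all three. By \eqref{eq:cap}, $\bs a,\bs b\in K^{\otimes3}$. The dimension follows from \eqref{eq:cap} and \eqref{eq:eigenspace}.
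\end{proof}

\begin{rem}
The full three-dimensional system of \cite{QSY} also has three families of face modes. Each contributes a separate diagonal block, equal to twice the corresponding matrix in \eqref{eq:A2}. If the full preconditioner is invertible, the eigenspace for the full system therefore has dimension $2(N-3)^3+3(N-3)^2$.
\end{rem}

\section{Algebraic multiplicity and an example}\label{sec:ex}
The proof of the theorem of \cite{QSY} is now complete. Since $\tilde A^{-1}A$ need not be symmetric, one may also ask whether the same formulas hold for the generalized eigenspace. Let $Z$ be a matrix whose columns form a basis of $\ker(A-\tilde A)$, chosen independently of $\kappa$.

\begin{prop}\label{prop:alg}
Fix $d\in\{2,3\}$ and $N\geq4$. If $\tilde A$ is invertible, the algebraic and geometric multiplicities of the eigenvalue $1$ of $\tilde A^{-1}A$ agree if and only if $Z\T\tilde AZ$ is invertible. Both $\tilde A$ and $Z\T\tilde AZ$ are invertible for every $\kappa\geq0$, and for all but finitely many $\kappa<0$.
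\end{prop}

\begin{proof}
Let $G=\tilde A^{-1}(A-\tilde A)$. The multiplicities agree if and only if $\ker G\cap\operatorname{range}G=\{0\}$. As $A-\tilde A$ is symmetric, its range is $\ker Z\T$. Hence a vector $Z\bs y$ of $\ker G$ lies in the range of $G$ exactly when $Z\T\tilde AZ\bs y=0$, which proves the criterion.

For $\kappa\geq0$, the matrix $\tilde A$ is positive definite. This is clear from \eqref{eq:A2} for $d=2$. For $d=3$, each $\tilde H^{(i)}$ is positive definite and $\bs z\T\tilde A\bs z=\sum_i\bs w_i\T\tilde H^{(i)}\bs w_i$, with $\bs w_i$ as in the preceding proof. So $\det\tilde A\cdot\det(Z\T\tilde AZ)$ is a polynomial in $\kappa$ with no zero in $[0,\infty)$, and in particular it has finitely many zeros.
\end{proof}

\begin{example}\label{ex:jordan}
\textbf{(A Jordan block in 2D).}
Take $d=2$ and $N=4$. By Lemma \ref{lm:R}, $K$ is spanned by the coefficient vector $\bs c$ of $v=\xi^4-6\xi^2+5$. The numbers $a_k=\|v^{(k)}\|^2_{L^2(\Lambda)}$ are
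\[
a_0=\bs c\T M\bs c=\frac{7936}{315},\qquad a_1=\bs c\T\bs c=\frac{2176}{35},\qquad a_2=\bs c\T S\bs c=\frac{768}{5}.
\]
With $Z=\bs c\otimes\bs c$, we get $Z\T\tilde AZ=Z\T AZ=2(a_0a_2+a_1^2+\kappa a_0a_1)$, which vanishes at
\[
\kappa_*=-\frac{a_2}{a_1}-\frac{a_1}{a_0}=-\frac{42}{17}-\frac{153}{62}=-\frac{5205}{1054}.
\]
To see that $\tilde A$ is invertible there, write $\tilde A=(M_1+M_2)(M_1^{-1}+M_2^{-1}+\kappa I)$. For $N=4$,
\[
M=\begin{bmatrix}2/5&0&-1/(5\sqrt{21})\\ 0&2/21&0\\ -1/(5\sqrt{21})&0&2/45\end{bmatrix},
\]
so $M^{-1}$ has the eigenvalues $21/2$ and $14\pm\sqrt{133}$. The only rational sums of two of them, with repetition allowed, are $21$ and $28$, and neither equals $-\kappa_*$. By Proposition \ref{prop:alg}, at $\kappa=\kappa_*$ the eigenvalue $1$ has algebraic multiplicity at least $2$, whereas $(N-3)^2=1$.
\end{example}

Thus a statement valid for every $\kappa$ with $\tilde A$ invertible must refer to the eigenspace, as Theorems \ref{thm:2d} and \ref{thm:3d} do.

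\section{Concluding remarks}\label{sec:end}
We have derived the two dimension formulas of Qin, Sheng and Yang, upper bounds included, from two ingredients: (i) the distance identity \eqref{eq:dist}; and (ii) the splitting of $A-\tilde A$ into positive semidefinite terms. The proof also explains the number $N-3$: in each direction, the two conditions $v''(\pm1)=0$ are imposed on a space of dimension $N-1$. The only property of the basis of $\Y_N$ that enters is the orthonormality of its derivatives. The size of the remaining eigenvalues, which also affects the convergence of Krylov methods, has not been estimated here and is a natural subject for further work.

\end{document}
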